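# Optimal Learning of Linear Thresholds From Fragmented Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC-learning of linear threshold functions over $\mathbf R^d$ when each example reveals its label and just one input coordinate (1-RFA learning), and the input distribution is known. Suppose that the coordinates have variance at most $V$ and that one-dimensional projections have density at most $M$, and put $\kappa=M^2V$. Goldberg showed that $O(d^7\kappa^6\epsilon^{-24}\log\delta^{-1})$ examples suffice, with runtime exponential in $d$. We show that for every $d\ge3$, and $\kappa$ above an absolute constant, the worst-case sample complexity is
$$\Theta\!\left(\frac{\kappa\, d\,(d+\log\delta^{-1})}{(1-2\nu)^2\,\epsilon^4}\right),$$
where $\nu$ is the rate of misclassification noise. The bound is attained by an algorithm that outputs a linear threshold function in time polynomial in all the parameters, including $d$.

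We also prove Goldberg's conjecture that finite mixtures of such distributions have polynomial sample complexity, even when the components lie in different affine subspaces. For $k$ components the worst-case degree in $\epsilon^{-1}$ is exactly $4^k$. If finite variance is weakened to a finite $p$-th moment, $1<p\le2$, the degree is exactly $(2p/(p-1))^k$.

## 1 Introduction

A linear threshold function classifies a vector by comparing a weighted sum of its coordinates with a threshold. In the usual PAC setting the learner sees whole input vectors, and can test a hypothesis by counting its mistakes. Here the learner sees one coordinate of each vector, together with the label, so that no such test is available.

Goldberg [9] showed that learning is still possible when the input distribution is known and satisfies mild conditions on its variances and densities. We determine the sample complexity under his conditions up to a constant factor, and attain it in polynomial time. We then find the exact polynomial degree for the wider class of distributions that he conjectured to be tractable.

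The rest of this section describes the results, the model and earlier work. Section 2 examines how hard it is to tell linear threshold functions apart; it contains both lower bounds and the main inequality for mixtures. Section 3 gives the algorithms. Section 4 treats unknown product distributions, and section 5 lists open problems.

### 1.1 Background and Motivation

The conditions in [9] involve two measures $M(D)$ and $V(D)$ of the input distribution $D$ (definition 1 below). If $M(D)^2V(D)\le\kappa$, the main result there is an algorithm with sample complexity $O(d^7\kappa^6\epsilon^{-24}\log\delta^{-1})$, whose runtime is polynomial only for constant $d$. That paper asks whether the dimension can be allowed to grow, even logarithmically. It also conjectures that finite mixtures of these distributions have polynomial sample complexity, and asks about unknown product distributions. We obtain the following answers.

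1. A polynomial-time algorithm learns from $O(\kappa d(d+\log\delta^{-1})/((1-2\nu)^2\epsilon^4))$ examples at noise rate $\nu$ (theorem 12). No learner does better in the worst case by more than a constant factor, for any $d\ge3$, $\kappa\ge300$, $\epsilon\le1/20$ and $\delta\le 1/4$ (theorem 6).

2. The conjecture is true. For every mixture $D$ of $k$ such distributions, $O_D(\epsilon^{-4^k}\log\delta^{-1})$ examples suffice (theorem 13). For each $k$ there is a single mixture for which the exponent $4^k$ cannot be lowered (theorem 8). Both statements extend to distributions of infinite variance with a finite $p$-th moment, $1<p<2$, with $2p/(p-1)$ in place of 4.

3. An unknown product distribution permits polynomial-time learning, given bounds on $M(D)$ and $V(D)$ (corollary 14).

### 1.2 Formalization of the Learning Problem

We use labels $\pm1$, and put $\mathrm{sgn}(t)=1$ for $t>0$ and $\mathrm{sgn}(t)=-1$ otherwise. The target is $F(x)=\mathrm{sgn}(a(x))$ for an unknown affine function $a$ on $\mathbf R^d$.

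An example is a triple $(i,x_i,y)$, where $x$ is drawn from $D$ and $i$ is an independent uniform element of $\{1,\dots,d\}$. The label $y$ is $F(x)$, reversed independently with probability $\nu<1/2$. We write $\lambda=1-2\nu$. The results on mixtures are for $\nu=0$.

Given $0<\epsilon<1$ and $0<\delta\le1/4$, the learner must output, with probability at least $1-\delta$, a hypothesis $H$ with $\Pr_D(H\ne F)\le\epsilon$. As in [9], real arithmetic has unit cost, and the learner knows $D$ and can generate unlabeled points from it. Our lower bounds hold even if the learner is computationally unbounded, outputs an arbitrary classifier, and chooses each $i$ adaptively.

**Definition 1** *Following [9], $V(D)$ is the largest variance of a coordinate, and $S(D)$ is the smallest affine subspace of probability 1. The measure $M(D)$ is the supremum of the densities of the orthogonal projections of $D$ onto lines in $S(D)$. It is infinite if some such projection has no density, and is 0 for a point mass.*

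*For $1<p\le2$, a $(k,p)$-mixture is a distribution $D=\sum_{j=1}^k\pi_jD_j$ with all $\pi_j>0$, all $M(D_j)$ finite, and $\mathbf E\|x\|^p$ finite. We always write*
$$q=\frac{2p}{p-1}\ge4 .$$

The conjecture of [9] concerns $(k,2)$-mixtures, for which $q=4$. A mixture has $M(D)=\infty$ as soon as two of the subspaces $S(D_j)$ differ.

Norms of vectors are Euclidean. The *Chow vector* of a classifier $F$ is $\chi(F)=\mathbf E[F(x)(1,x)]\in\mathbf R^{d+1}$.

### 1.3 Related Work on Chow Parameters and Partially Observed Examples

RFA learning is due to Ben-David and Dichterman [1]. Most work on linear thresholds in this model concerns the uniform distribution on the boolean cube. Chow [4] showed that $\chi(F)$ determines $F$, by pairing $\chi(F)-\chi(G)$ with the coefficients of $F$. All our upper bounds start from that argument. Quantitative versions on the cube appear in [10, 14, 5], and De et al. [5] give an efficient method of reconstruction. Diakonikolas, Kane and Stewart [7] apply this approach to continuous distributions with concentration and anti-concentration properties.

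The closest recent work is by Kou, Wang and Meka [12]. They treat homogeneous halfspaces with margin $\gamma$ on the unit ball, with each coordinate revealed independently with probability $\rho$. Given complete unlabeled points, they learn in polynomial time from $O(\log(\delta^{-1})/(\rho\gamma^2\epsilon^2))$ examples. Their convex loss depends on the labels only through $\mathbf E[yx]$, a factorization studied by Patrini et al. [15].

In view of [5, 7, 12], some polynomial dependence on $d$ is to be expected in our setting. Indeed, formally putting $\rho=1/d$ and $\gamma=\epsilon/\sqrt{d\kappa}$ in the bound of [12] suggests the order $\kappa d^2/\epsilon^4$. Theorem 12 attains this order with no margin, unbounded inputs, an arbitrary threshold and an unknown noise rate, and its confidence term is additive. We use the same factorization, but maximize a ratio. For standard Gaussian inputs and zero threshold this amounts to maximizing correlation over a ball, as in Plan and Vershynin [16]. We know of no earlier matching lower bound, and no earlier resolution of the conjecture on mixtures.

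We borrow three further ideas.

- Hiding information near the main diagonal, and using one wedge of the domain for each scale of $\epsilon$, come from example 2 and theorem 12 of [9].
- Passing to a smaller subspace and renormalizing is used on the cube in [10, 5, 6]. The resulting growth of the exponent resembles Sturm's error bounds for linear matrix inequalities [18].
- Lemma 4 is a truncation of a coupling of Puccetti, Rigo, Wang and Wang [17, example 2.6].

### 1.4 Technical Preliminaries

The *slope* of an affine function with respect to $D$ is the length of the component of its gradient parallel to $S(D)$.

**Fact 2** *Suppose that $M(D)\le M$ and that the affine function $\ell$ has slope $g>0$. Then $\Pr(|\ell|\le t)\le 2Mt/g$ for $t\geq 0$. For any region $R$ of probability $e$, we have $\mathbf E[|\ell|\mathbf 1_R]\ge e^2g/(4M)$.*

**Proof:** The variable $\ell(x)/g$ has density at most $M$, which gives the first claim. For the second, integrate $\Pr(x\in R,\ |\ell|>t)\ge e-2Mt/g$ over $0\le t\le eg/(2M)$. □

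We use the following published results.

**Fact 3**

1. *(Hopkins [11, theorem 1.2].) There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Given $m\ge C\log\delta^{-1}$ independent copies of a random vector with covariance $\Sigma$, with probability $1-\delta$ it estimates the mean to within $C(\sqrt{\mathrm{tr}\,\Sigma/m}+\sqrt{\|\Sigma\|_{\rm op}\log(\delta^{-1})/m})$.*

2. *(Median of means [3, lemma 2].) If $\mathbf E|X-\mathbf EX|^p\le B$ with $1<p\le2$, then $O_p((1+(B/\eta^p)^{1/(p-1)})\log\delta^{-1})$ copies of $X$ suffice to estimate $\mathbf EX$ efficiently to within $\eta$, with probability $1-\delta$.*

3. *(Stochastic subgradient descent [13, section 2.2].) Let a convex function on a Euclidean ball of radius $r$ have unbiased subgradient estimates with mean squared norm at most $G^2$. Then $T$ projected steps from the center, with averaging, give a point whose expected value exceeds the minimum by at most $rG/\sqrt T$.*

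Write $\mathrm{sum}(z)$ for the sum of the coordinates of $z$. The next lemma gives two random vectors which look alike in each coordinate, although their sums nearly always have opposite signs.

**Lemma 4** *For each integer $h\ge1$ there are random vectors $A^+,A^-\in\mathbf Z^3$ and an event, called* overflow*, of probability $1/(2^{h+1}-1)$, such that:*

1. *each coordinate has the same distribution in $A^+$ as in $A^-$;*
2. *$\mathrm{sum}(A^\pm)$ is always odd, and equals $\pm1$ unless overflow occurs;*
3. *$\mathbf E\|A^\pm\|^p\le C_p2^{(p-1)h}$ for every $p>1$.*

**Proof:** Let $\Pr(Z=t)=2^{h-t}/(2^{h+1}-1)$ for $t=0,\dots,h$, and let overflow be the event $Z=h$. Put $B^-=(2^Z,2^Z,-2^{Z+1})$. If $Z<h$, let $B^+$ be one of
$$(2^{Z+1},1,-2^{Z+1}),\qquad(1,2^{Z+1},-2^{Z+1}),$$
chosen by a fair coin. If $Z=h$, let $B^+=(1,1,-2^{h+1})$.

The third coordinates agree. For $1\le t\le h$, each of the first two coordinates of $B^+$ equals $2^t$ with probability $\frac12\Pr(Z=t-1)=\Pr(Z=t)$, and its only other value is 1. So $B^+$ and $B^-$ have the same marginals.

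We have $\mathrm{sum}(B^-)=0$ always, and $\mathrm{sum}(B^+)=1$ if $Z<h$. Hence $A^\pm=2B^\pm-(0,0,1)$ satisfy 1 and 2. Property 3 follows from $\|A^\pm\|=O(2^Z)$ and $\Pr(Z=t)\le2^{-t}$. □

The untruncated coupling shows that some moment assumption is needed even for the sample complexity to be finite.

**Example 5** *In the above proof take $\Pr(Z=t)=2^{-t-1}$ for all $t\ge0$, so that there is no overflow. Let $x=A^\sigma+U$, where $\sigma$ is a uniform sign and $U$ is uniform on $[-\frac14,\frac14]^3$. Then $M(D)$ is finite, as are all moments of order $0<p<1$. The functions $\mathrm{sgn}(\mathrm{sum}(x))=\sigma$ and $\mathrm{sgn}(-\mathrm{sum}(x))=-\sigma$ always disagree. They generate identically distributed examples, since each $x_i$ is independent of $\sigma$.*

## 2 Effect of the Input Distribution on the Difficulty of Distinguishing Functions

### 2.1 A Lower Bound on Sample-size Requirements

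We place probability $\Theta(\epsilon)$ in a tube of width $\Theta(\epsilon)$ around the main diagonal, and use targets that differ only in the tube. A large random displacement along the diagonal then masks the position of a point within the tube.

**Theorem 6** *Let $d\ge3$, $\kappa\ge300$ and $\epsilon\le1/20$. There is a distribution $D$ on $\mathbf R^d$ with $M(D)^2V(D)\le\kappa$ for which every learner needs*
$$\Omega\!\left(\frac{\kappa\,d\,(d+\log\delta^{-1})}{\lambda^2\epsilon^4}\right)$$
*examples. The implied constant is absolute.*

**Proof:** Group the first $3n$ coordinates into triples, where $n=\lfloor d/3\rfloor\ge d/5$. Let $u$ equal $(1,1,-2)/\sqrt{6n}$ on each triple. For $s\in\{\pm1\}^n$, let $w_s$ equal $(s_t,-s_t,0)/\sqrt{2n}$ on the $t$-th triple. Any remaining coordinates are zero. Then $u$ and $w_s$ are unit vectors, orthogonal to each other and to $\mathbf 1=(1,\dots,1)$. Their entries have absolute value at most $2/\sqrt d$. The targets are
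$$F_s(x)=\mathrm{sgn}(v_s\cdot x),\qquad v_s=(u+w_s)/\sqrt2 .$$

*The distribution.* Put $\alpha=10\epsilon\le1/2$ and $\sigma^2=\kappa/2\ge150$. Let $Z$ be a standard normal variable, $W$ a standard normal vector, and $\xi$ a uniform sign. Let $W'$ be a standard normal vector conditioned on having squared norm at most $2d$, an event of probability at least $1/2$. All four are independent. Define
$$x=\begin{cases}\sigma Z\mathbf 1+\alpha W&\text{with probability }\alpha\quad\text{(an inner point)},\\ \sigma Z\mathbf 1+3\sqrt d\,\xi u+W'&\text{with probability }1-\alpha\quad\text{(an outer point)}.\end{cases}$$
Projections of $\alpha W$ have density at most $1/(\alpha\sqrt{2\pi})$, and projections of $W'$ have density at most $2/\sqrt{2\pi}$. Hence $M(D)\le3/\sqrt{2\pi}$. Also $\mathbf E(W_i')^2\le2$, so $V(D)\le\sigma^2+38$. It follows that $M(D)^2V(D)\le2\sigma^2=\kappa$.

Since $|v_s\cdot W'|\le\sqrt{2d}<3\sqrt{d/2}$, every $F_s$ gives an outer point the label $\xi$. An inner point receives the label $\mathrm{sgn}(v_s\cdot W)$.

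*The information in one example.* Fix a coordinate $i$. Let $f_s(t,y)$ be the density of $(x_i,y)$ when the target is $F_s$. Let $f_0(t,y)$ be the density when inner points are instead labeled by a fair coin. Write $\phi_\tau$ for the centered normal density of variance $\tau^2$, and put $\tau^2=\sigma^2+\alpha^2$.

For an inner point, $x_i$ has density $\phi_\tau$. It is jointly normal with $v_s\cdot W$, with correlation $\rho=\alpha(v_s)_i/\tau$. Here $|\rho|\le1/24$ and $\rho^2\le8\alpha^2/(d\sigma^2)$. With $\Phi$ the standard normal distribution function, the conditional mean of $F_s$ given $x_i=t$ is
$$2\Phi\!\left(\frac{\rho t}{\tau\sqrt{1-\rho^2}}\right)-1,$$
which has absolute value at most $|\rho t|/\tau$. Therefore
$$|f_s(t,y)-f_0(t,y)|\le\tfrac12\lambda\alpha|\rho|\,\frac{|t|}{\tau}\,\phi_\tau(t).$$

The probability of an outer point with a given observed label $y$ is at least $1/4$. Given this event, $x_i=\sigma Z+Y$, where $Y$ is independent of $Z$ and $|Y|\le8\le\sigma$ with probability at least $1/2$. So both densities are at least $\frac18\phi_\sigma(|t|+\sigma)$.

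Substituting $t=\sigma z$ and using $\sigma^2/\tau^2\ge0.9$, we obtain
$$\sum_y\int\frac{(f_s-f_0)^2}{\min(f_s,f_0)}\,dt\le4\lambda^2\alpha^2\rho^2\int z^2e^{-0.9z^2+(|z|+1)^2/2}\,dz\le\beta,$$
where $\beta=C\lambda^2\epsilon^4/(d\kappa)$ for an absolute constant $C$. The left side bounds the Kullback–Leibler divergence between $f_s$ and $f_0$ in either direction.

Let $P_s$ and $P_0$ be the corresponding distributions of a whole run of a learner that uses $m$ examples. The bound holds for every $i$, so by the chain rule both divergences between $P_s$ and $P_0$ are at most $m\beta$.

*The information required.* Start with two antipodal points of $\{\pm1\}^n$, and extend them to a maximal set $\mathcal S$ with pairwise Hamming distances at least $n/4$. By maximality and Hoeffding's inequality, $|\mathcal S|\ge\max(2,e^{n/8})$.

For distinct $s,s'\in\mathcal S$ we have $\|v_s-v_{s'}\|\ge1/\sqrt2$. The probability that $F_s$ and $F_{s'}$ disagree is $\alpha/\pi$ times the angle between these vectors, so it is at least $\alpha/(\pi\sqrt2)>2\epsilon$. Hence the events $E_s$, that the output is within $\epsilon$ of $F_s$, are disjoint.

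Choose $s$ with $\theta_0=P_0(E_s)\le1/|\mathcal S|$. A successful learner has $\theta_1=P_s(E_s)\ge1-\delta$. Applying the data processing inequality to both divergences and adding,
$$2m\beta\ge(\theta_1-\theta_0)\ln\frac{\theta_1(1-\theta_0)}{\theta_0(1-\theta_1)}\ge\frac14\ln\frac{3|\mathcal S|}{8\delta}\ge\frac14\left(\frac n8+\frac14\ln\delta^{-1}\right).$$
This is the stated bound. □

**Comment:** For $d=3$ only two targets are used, so even a pairwise comparison can need order $\epsilon^{-4}$ examples. Theorem 10 of [9] states order $\epsilon^{-2}$ for that task. The last step of its proof should divide by the square of the gap between the means, and it then gives $\epsilon^{-4}$. The main result of [9] does not use that step.

### 2.2 Polynomial Behavior for Finite Mixtures

The difficulty with a mixture is that the affine function defining the target can be arbitrarily smaller on one component than on another. A single application of Chow's argument then says nothing about the former. We therefore remove components in stages, keeping track of the effect on the Chow vector.

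**Theorem 7** *Let $D$ be a $(k,p)$-mixture on $\mathbf R^d$, and put $r=\min\{q^k,(3q/2)^{d+1}\}$. There is a constant $C_D$ such that for all linear threshold functions $F$ and $G$,*
$$\Pr(F\ne G)\le C_D\,\|\chi(F)-\chi(G)\|^{q/(2r)} .$$

**Proof:** Put $\mu_j=\pi_jD_j$ and $\mu=\sum_j\mu_j$. For the sake of induction we allow $\mu$ to have total mass less than 1. Positive constants $c,C$ depend on $p$ and the $\mu_j$, but never on $F$ or $G$. Define
$$R=\{x:F(x)\ne G(x)\},\qquad e_j=\mu_j(R),\qquad\eta=\Big\|\int(F-G)(1,x)\,d\mu\Big\|.$$

Write $F=\mathrm{sgn}(a)$ and $G=\mathrm{sgn}(b)$. We may assume that $a$ and $b$ are nonzero almost everywhere. Indeed, this holds for $a-t$ and $b-t$ for all but countably many $t$. Their signs converge pointwise to $F$ and $G$ as $t\downarrow0$, so the general case follows by dominated convergence. We may also assume that $\mu(R)>0$, and that $\eta$ is below a small constant.

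For affine $\ell$, let $N_j(\ell)=\int|\ell|\,d\mu_j$ and $N(\ell)=\sum_jN_j(\ell)$. Let $g_j(\ell)$ be the slope of $\ell$ with respect to $D_j$. We need four inequalities.

Call $\ell=\alpha a-\beta b$ a *test function* if $\alpha,\beta\ge0$ are not both zero. Almost everywhere on $R$ the functions $a$ and $b$ have opposite signs, so there $(F-G)\ell=2|\ell|>0$. Thus every test function has $N(\ell)>0$, and
$$\int_R|\ell|\,d\mu=\tfrac12\int(F-G)\ell\,d\mu\le C\eta N(\ell).\tag{1}$$
For the last step, replace $\ell$ by the almost everywhere equal function whose coefficient vector is orthogonal to the kernel of the seminorm $N$. On that orthogonal complement, $N$ is equivalent to the Euclidean norm.

By fact 2,
$$\int_R|\ell|\,d\mu_j\ge c\,e_j^2\,g_j(\ell).\tag{2}$$

Fix $z_j\in S(D_j)$. On $S(D_j)$ we have $|\ell(x)-\ell(z_j)|\le g_j(\ell)\|x-z_j\|$. Integrating gives
$$N_j(\ell)\le|\ell(z_j)|+Cg_j(\ell),\qquad e_j|\ell(z_j)|\le\int_R|\ell|\,d\mu_j+Cg_j(\ell).$$
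Together with (2), these imply
$$\int_R|\ell|\,d\mu_j\ge c\,e_j^3\,N_j(\ell).\tag{3}$$

Finally, by Hölder's inequality, deleting component $j$ from $\mu$ increases $\eta$ by at most
$$2\int_R\|(1,x)\|\,d\mu_j\le Ce_j^{1-1/p}=Ce_j^{2/q}.\tag{4}$$

**Claim:** Either some component has $e_j\le C\eta^{1/2}$, or two different components have $e_j\le C\eta^{1/3}$.

To prove the claim, say that $j$ is *dominant* for $\ell$ if $N_j(\ell)\ge N(\ell)/k$. Every $\ell$ has a dominant component. By (1) and (3), a component that is dominant for some test function has $e_j\le C\eta^{1/3}$.

Let $j$ be dominant for the test function $a$. Since $\eta$ is small, $e_j<\pi_j/2$. Let $K_j\subseteq S(D_j)$ be a bounded set with $\mu_j(K_j)\ge\pi_j/2$, fixed independently of $F$ and $G$. Then $K_j$ contains a point $z$ at which $a$ and $b$ are nonzero and have the same sign. The test function
$$\ell=|b(z)|\,a-|a(z)|\,b$$
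vanishes at $z$. Hence $N_j(\ell)\le g_j(\ell)\int\|x-z\|\,d\mu_j\le Cg_j(\ell)$.

If $j$ is dominant for $\ell$, then $0<N(\ell)\le Cg_j(\ell)$, and (1) and (2) give $e_j\le C\eta^{1/2}$. Otherwise a different component is dominant for $\ell$, and the second alternative holds. This proves the claim.

*Induction on the number of components.* We show that $\mu(R)\le C\eta^{1/(2q^{k-1})}$. Delete the one or two components supplied by the claim. Their own values of $e_j$ satisfy this bound, since the second alternative requires $k\ge2$. If no components remain we are done.

If one component was deleted, then by (4) the new value of $\eta$ is at most $C\eta^{1/q}$. If two were deleted, it is at most $C\eta^{2/(3q)}\le C\eta^{1/q^2}$. The inductive hypothesis, for $k-1$ or $k-2$ components respectively, gives the bound. There are only finitely many sub-mixtures, so the constants can be chosen uniformly.

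*Induction on the dimension.* Let $t\le d$ be the dimension of the affine hull of all the $S(D_j)$. We show that $\mu(R)\le C\eta^{1/(3(3q/2)^t)}$.

If a set $J$ of components has the same affine hull as the whole mixture, then the seminorms $\sum_{j\in J}N_j$ and $N$ have the same kernel. So there is $c_0>0$ with $\sum_{j\in J}N_j\ge c_0N$ for every such $J$. Consequently the set
$$J=\{j:N_j(a)<c_0N(a)/k\}$$
is empty or has an affine hull of smaller dimension. In particular, it is empty if $t=0$.

By (1) and (3), every $j\notin J$ has $e_j\le C\eta^{1/3}$. After these components are deleted, (4) bounds the new value of $\eta$ by $C\eta^{2/(3q)}$. The inductive hypothesis applied to $J$ finishes the argument.

The two exponents obtained are $q/(2r)$ for the two expressions in the definition of $r$. □

### 2.3 Mixtures Which Force an Exponentially Large Degree

The loss of a factor $q$ for each component is unavoidable, whatever statistics the learner uses. We chain together $k$ copies of lemma 4. When one copy overflows, the next is switched on and takes over the label. The labels are then informative only if all $k$ copies overflow.

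**Theorem 8** *For every $k\ge1$ and $1<p\le2$ there are a $(k,p)$-mixture $D$ on $\mathbf R^{6k}$ and a constant $C$ such that, for all sufficiently small $\epsilon$, every learner needs at least $\epsilon^{-q^k}/(\log\epsilon^{-1})^C$ examples.*

**Proof:** For $n\ge1$ put $e_{n,1}=2^{-n}$. For $j=1,\dots,k$ define
$$h_{n,j}=\max\left\{1,\left\lfloor\frac{\log_2\big(n^{-10}e_{n,j}^{-(p+1)}\big)}{p-1}\right\rfloor\right\},\qquad e_{n,j+1}=\frac{e_{n,j}}{2^{h_{n,j}+1}-1}.$$
Since $e_{n,j}\le2^{-n}$ and $q=1+(p+1)/(p-1)$, for all large $n$ we have
$$2^{(p-1)h_{n,j}}\le n^{-10}e_{n,j}^{-(p+1)},\qquad e_{n,j+1}\le2n^{10/(p-1)}e_{n,j}^{\,q}.\tag{5}$$

*The distribution.* A point of $\mathbf R^{6k}$ consists of $k$ blocks $(X_j,X_j')\in\mathbf R^3\times\mathbf R^3$. It is generated as follows.

1. Choose $n\ge1$ with probability $2^{-n}$, and a uniform sign $\sigma$.

2. For each $j$ take an independent copy $A_j^\pm$ of the pair in lemma 4, with $h=h_{n,j}$. Block $j$ is *active* if copies $1,\dots,j-1$ all overflow. Block 1 is always active. Let $J$ be the last active block.

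3. Set inactive blocks to zero. For an active block take $U_j,U_j'$ independent and uniform on $[-1,1]^3$, and put
$$X_j=n^2e_{n,j}\,(16nA_j^\sigma+U_j),\qquad X_j'=n^2e_{n,j}\,(16n^2A_j^\sigma+U_j').$$

The probability that $n$ is chosen and block $j$ is active is $e_{n,j}$. The probability that $n$ is chosen and all $k$ copies overflow is $e_{n,k+1}$.

We check that $D$ is a $(k,p)$-mixture. By lemma 4 and (5), a large value of $n$ contributes
$$O\big(e_{n,j}\,(n^4e_{n,j})^p\,2^{(p-1)h_{n,j}}\big)=O(n^{4p-10})=O(n^{-2})$$
to the $p$-th moment of block $j$. So $\mathbf E\|x\|^p$ is finite.

Let $D_j$ be $D$ conditioned on $J=j$. Then $S(D_j)$ is the coordinate subspace of the first $j$ blocks. A unit vector in that subspace has an entry of absolute value at least $1/\sqrt{6k}$. Condition on everything except the uniform variable in that coordinate. The projection onto the unit vector is then uniform on an interval of length at least $2n^2e_{n,j}/\sqrt{6k}$, because $e_{n,i}\ge e_{n,j}$ for $i\le j$. Hence
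$$M(D_j)\le\frac1{\Pr(J=j)}\sum_ne_{n,j}\,\frac{\sqrt{6k}}{2n^2e_{n,j}}<\infty .$$

*The targets.* For $\theta\in\{\frac12,\frac32,\dots\}$ put $\ell_{j,\theta}=\mathrm{sum}(X_j')-\theta\,\mathrm{sum}(X_j)$. On an active block,
$$\frac{\ell_{j,\theta}}{n^2e_{n,j}}=16n(n-\theta)\,\mathrm{sum}(A_j^\sigma)+\mathrm{sum}(U_j')-\theta\,\mathrm{sum}(U_j).$$
Since $|n-\theta|\ge\frac12$, the last two terms together have absolute value at most $3(1+\theta)\le15n|n-\theta|$. So $\ell_{j,\theta}$ is nonzero and has the sign of $(n-\theta)\,\mathrm{sum}(A_j^\sigma)$.

Let $F_\theta=\mathrm{sgn}(\ell_{J,\theta})$. This is the almost sure limit, as $\Lambda\to\infty$, of the linear threshold functions $\mathrm{sgn}(\sum_j\Lambda^j\ell_{j,\theta})$.

Given $\epsilon$, choose $n_0$ with $4\epsilon\le2^{-n_0}<8\epsilon$, and put $\gamma=e_{n_0,k+1}$. The functions $F=F_{n_0-1/2}$ and $G=F_{n_0+1/2}$ disagree exactly when $n=n_0$. In that case $F=\sigma$ and $G=-\sigma$, unless all $k$ copies overflow.

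*Indistinguishability.* Given $n$, whether block $j$ is active is independent of $\sigma$ and of the $j$-th copy. So by part 1 of lemma 4, each single coordinate of $x$ is independent of $\sigma$ given $n$. Labeling the points with $n=n_0$ by $\sigma$ or by $-\sigma$ therefore yields the same distribution of $(x_i,y)$. It follows that, for every $i$, the distributions of $(x_i,F(x))$ and $(x_i,G(x))$ are within total variation distance $2\gamma$.

Replace $F$ and $G$ by linear threshold functions that differ from them with probability at most $\min(\gamma,\epsilon/2)$. The new targets disagree with probability at least $3\epsilon$, so a learner distinguishes them with error probability at most $\delta$. Their examples are within total variation distance $4\gamma$. A learner that uses $m$ examples must therefore have $4\gamma m\ge1-2\delta\ge\frac12$.

Iterating (5) gives $\gamma\le n_0^{O(1)}2^{-n_0q^k}$, and the theorem follows. □

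## 3 A PAC Algorithm

In sections 3.1 and 3.2 we assume that $M(D)^2V(D)\le\kappa$, and exclude the trivial case of a point mass. After a translation and a uniform scaling we have
$$\mathbf Ex_i^2\le1\ \text{ for all } i,\qquad M(D)\le M=\sqrt\kappa .\tag{6}$$
Only (6) will be used; the mean need not be exactly zero.

Let $L$ be the linear subspace parallel to $S(D)$. On $S(D)$, every affine function can be written as $\ell(x)=\ell_0+u_\ell\cdot x$ with $u_\ell\in L$. We identify $\ell$ with $(\ell_0,u_\ell)\in\mathbf R\times L$, and define
$$N(\ell)=\mathbf E|\ell(x)|,\qquad\Gamma(\ell)=\mathbf E[F(x)\ell(x)].$$
We always have $\Gamma(\ell)\le N(\ell)$, with equality when $\ell$ defines the target. The norm $N$ depends only on $D$, while the linear function $\Gamma$ can be estimated from 1-RFA data. This suggests maximizing their ratio. Noise multiplies the ratio by $\lambda$, and so does not move the maximizer.

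### 3.1 The Algorithm

1. Put
$$K=\frac{\epsilon^2}{8M},\qquad\eta=\frac K{24},\qquad\tau=\frac{\epsilon}{8\sqrt d},\qquad\zeta=\frac{K\tau}{10}.$$
Take $m\ge Cd(d+\log\delta^{-1})/(\lambda\eta)^2$ examples, for a sufficiently large absolute constant $C$.

2. Let $\hat c_0$ be the average label. Convert each example $(i,x_i,y)$ to the vector whose $i$-th entry is $d\,y\,x_i$ and whose other entries are zero. Let $\hat c$ be the estimate of the mean of these vectors given by fact 3.1. Put $\hat\Gamma(\ell)=\hat c_0\ell_0+\hat c\cdot u_\ell$.

3. Using unlabeled points from $D$, find a nonzero $b\in\mathbf R\times L$ with
$$\frac{\hat\Gamma(b)}{N(b)}\ge(1-\zeta)\max_{\ell\ne0}\frac{\hat\Gamma(\ell)}{N(\ell)} .$$

4. Output $\mathrm{sgn}(b)$.

The noise rate enters only through the sample size, so an upper bound on it is enough.

### 3.2 Justification of the Algorithm

By (6) we have $\mathbf E\|x\|\le\sqrt d$. This and fact 2 give
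$$\big|N(\ell)-|\ell_0|\big|\le\sqrt d\,\|u_\ell\|,\qquad\|u_\ell\|\le4M\,N(\ell).\tag{7}$$
Taking $\ell_0=0$ shows that $4M\sqrt d\ge1$. Hence $\zeta\le1/160$, and
$$|\ell_0|\le8M\sqrt d\,N(\ell).\tag{8}$$
Write $\Gamma'=\hat\Gamma/\lambda$, and let $\xi=\Gamma'-\Gamma$ be the estimation error.

**Lemma 9** *With probability at least $1-2\delta/3$, all $\ell\in\mathbf R\times L$ satisfy*
$$|\xi(\ell)|\le\eta\left(\frac{|\ell_0|}{\sqrt d}+\|u_\ell\|\right)\le\frac{N(\ell)}{16}.\tag{9}$$

**Proof:** By Hoeffding's inequality, $|\hat c_0-\lambda\mathbf EF|\le\lambda\eta/\sqrt d$ with probability $1-\delta/3$.

The vectors of step 2 have mean $\lambda\mathbf E[F(x)x]$. Their second moment matrix is diagonal, with entries $d\,\mathbf Ex_i^2\le d$. So their covariance has trace at most $d^2$ and operator norm at most $d$. By fact 3.1, $\|\hat c-\lambda\mathbf E[F(x)x]\|\le\lambda\eta$ with probability $1-\delta/3$. (The condition on $m$ in that fact holds because $d/\eta^2\ge1$.)

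This gives the first inequality. By (7) and (8), the middle expression is at most $12M\eta N(\ell)=\epsilon^2N(\ell)/16$. □

When the target hyperplane is far from the origin, its constant term is large compared with its slope. The error in $\hat c_0$ is then too large for a direct use of Chow's argument. The next proof avoids this by showing that the constant terms of the target and the hypothesis nearly cancel.

**Lemma 10** *If (9) holds and $b$ satisfies the condition in step 3, then $\mathrm{sgn}(b)$ has error at most $\epsilon$.*

**Proof:** Write $F=\mathrm{sgn}(a)$ on $S(D)$, taking $a=\pm1$ if $F$ is constant there. Scale so that $N(a)=N(b)=1$. Then $\Gamma(a)=1$.

Let $Q$ be the maximum of $\Gamma'(\ell)/N(\ell)$. By (9), $15/16\le Q\le17/16$. Hence $\Gamma'(b)\ge Q-2\zeta$, and by (9) again, $\Gamma(b)>0$. Put $\rho_a=\max(\|u_a\|,\tau)$ and $\rho_b=\max(\|u_b\|,\tau)$.

**Claim 1:** $|\xi(a-b)|\le\frac K4(\rho_a+\rho_b)$.

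Put $s=\sqrt d(\|u_a\|+\|u_b\|)$. Since $6\eta=K/4$, by (9) it suffices to show that $|a_0-b_0|\le5s$. If $s\ge1/2$, then (7) gives $|a_0|+|b_0|\le2+s\le5s$.

Suppose that $s<1/2$. By (7), $\big||a_0|-|b_0|\big|\le s$. If $a_0$ and $b_0$ had opposite signs, we would have $|a_0+b_0|\le s$, and so $N(a+b)\le2s<1$. But $N(a+b)\ge\Gamma(a)+\Gamma(b)>1$. Hence they do not have opposite signs, and $|a_0-b_0|\le s$.

**Claim 2:** $\Pr(|\ell|\le\epsilon\rho_\ell/(8M))\le\epsilon/4$ for $\ell=a$ and for $\ell=b$.

If $\|u_\ell\|\ge\tau$, this is fact 2. Otherwise $|\ell_0|\ge7/8$ by (7), while $\epsilon\tau/(8M)\le1/16$. The event then requires $|u_\ell\cdot x|\ge1/2$. By Markov's inequality this has probability at most $2\sqrt d\,\tau=\epsilon/4$.

Now suppose that the error exceeds $\epsilon$. By claim 2 there is a region of probability at least $\epsilon/2$ on which $a$ and $b$ have opposite signs and
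$$|a|\ge\frac{\epsilon\rho_a}{8M},\qquad|b|\ge\frac{\epsilon\rho_b}{8M}.$$
Put $w=\rho_ba+\rho_ab$. On this region $Fb=-|b|$, and
$$|w|=\rho_b|a|+\rho_a|b|-2\min(\rho_b|a|,\rho_a|b|).$$
Taking expectations, we obtain
$$\Gamma(b)\le1-K\rho_b,\qquad N(w)\le\rho_a+\rho_b-K\rho_a\rho_b .$$
The first of these and claim 1 give
$$\begin{aligned}\Gamma'(w)&=(\rho_a+\rho_b)\Gamma'(b)+\rho_b\,\Gamma'(a-b)\\&\ge(\rho_a+\rho_b)(Q-2\zeta)+K\rho_b\Big(\rho_b-\frac{\rho_a+\rho_b}4\Big).\end{aligned}$$
Using the second, together with $Q\ge1/2$,
$$\Gamma'(w)-Q\,N(w)\ge(\rho_a+\rho_b)\Big(\frac{K\rho_b}4-2\zeta\Big).$$
The right side is positive, since $\rho_b\ge\tau$ and $2\zeta=K\tau/5$. This contradicts the definition of $Q$. □

**Lemma 11** *If (9) holds, step 3 can be carried out with probability at least $1-\delta/3$, in time polynomial in $d$, $M$, $\epsilon^{-1}$ and $\log\delta^{-1}$.*

**Proof:** Put $B=12M\sqrt d$. By (6), (7) and (8),
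$$\|\ell\|/B\le N(\ell)\le\sqrt{d+1}\,\|\ell\| .$$
By (9), $\hat\Gamma$ is nonzero on $\mathbf R\times L$. So it is a positive multiple of $\ell\mapsto c\cdot\ell$ for a unit vector $c\in\mathbf R\times L$, which we can compute.

Maximizing the ratio is the same as minimizing the convex function $N$ on the hyperplane $c\cdot\ell=1$. The minimum $N^*$ lies between $1/B$ and $N(c)\le\sqrt{d+1}$. Hence it is attained within distance $B\sqrt{d+1}$ of $c$.

For $x$ drawn from $D$, project $\mathrm{sgn}(\ell(x))(1,x)$ onto the directions of this hyperplane. The result is an unbiased subgradient of $N$ with mean squared norm at most $d+1$. By fact 3.3, $\lceil(4B^2(d+1)/\zeta)^2\rceil$ steps give a point whose expected excess over $N^*$ is at most $\zeta/(4B)$. With probability at least $1/2$ its excess is at most $\zeta/(2B)$.

Repeat this $O(\log\delta^{-1})$ times. Estimate $N$ at each resulting point to within $\zeta/(4B)$, using fact 3.2 with $p=2$, and let $b$ be the best. With probability $1-\delta/3$ we have $N(b)\le N^*+\zeta/B\le(1+\zeta)N^*$, which implies the condition in step 3. □

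Lemmas 9, 10 and 11 together prove our main upper bound, which matches theorem 6.

**Theorem 12** *Let $D$ be a known distribution on $\mathbf R^d$, other than a point mass, with $M(D)^2V(D)\le\kappa$. Let the noise rate be at most $\nu<1/2$. The algorithm of section 3.1 PAC-learns linear threshold functions from*
$$O\!\left(\frac{\kappa\,d\,(d+\log\delta^{-1})}{(1-2\nu)^2\epsilon^4}\right)$$
*1-RFA examples. Its output is a linear threshold function, and its runtime is polynomial in $d$, $\kappa$, $\epsilon^{-1}$, $(1-2\nu)^{-1}$ and $\log\delta^{-1}$.*

### 3.3 Learning Under Finite Mixtures

Here we regard $D$, and hence $d$, as fixed, as in the conjecture. We combine theorem 7 with the enumeration of candidate hypotheses used in [2, 9].

**Theorem 13** *Let $D$ be a known $(k,p)$-mixture on $\mathbf R^d$, and put $r=\min\{q^k,(3q/2)^{d+1}\}$. Linear threshold functions are PAC-learnable under $D$ from $O_D(\epsilon^{-r}\log\delta^{-1})$ 1-RFA examples. For fixed $D$ the runtime is polynomial in $\epsilon^{-1}$ and $\log\delta^{-1}$.*

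**Proof:** Put $\eta=\frac15(\epsilon/C_D)^{2r/q}$, with $C_D\ge1$ as in theorem 7. Each of the following steps is performed with confidence $1-\delta/3$.

First estimate $\chi(F)$ to within $\eta$. To do so, apply fact 3.2 to the label and to each entry of the vectors formed in step 2 of section 3.1. Since $p/(p-1)=q/2$, this takes
$$O_D(\eta^{-q/2}\log\delta^{-1})=O_D(\epsilon^{-r}\log\delta^{-1})$$
examples. No further labeled data are used.

Next generate $n$ unlabeled points. Form a list $\mathcal H$ with one linear threshold function for each of their $n^{O(d)}$ linearly separable labelings; for fixed $d$ this takes polynomial time [2]. One member $H^*$ agrees with $F$ on all $n$ points. By the V-C bound of [2], its error is at most $\gamma$ for a suitable $n=O(\gamma^{-1}(d\log\gamma^{-1}+\log\delta^{-1}))$. Take $\gamma$ to be a small constant times $\eta^{q/2}$. Then Hölder's inequality, as in (4), gives $\|\chi(H^*)-\chi(F)\|\le\eta$.

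Finally, use fresh unlabeled points and fact 3.2 to estimate $\chi(H)$ to within $\eta$ for every $H\in\mathcal H$. Output the $H$ whose estimate is nearest to the estimate of $\chi(F)$.

For $H^*$ the two estimates are within $3\eta$. So the output satisfies $\|\chi(H)-\chi(F)\|\le5\eta$, and by theorem 7 its error is at most $\epsilon$. □

**Comment:** The case $p=2$ is the conjecture of [9]. By theorem 8, $q^k$ is the least exponent valid for all $(k,p)$-mixtures. For finite variance, fixed $d\ge6$ and any number of components, the worst exponent lies between $4^{\lfloor d/6\rfloor}$ and $6^{d+1}$.

## 4 Unknown Product Distributions

The algorithm of section 3.1 needs only a normalization satisfying (6), the subspace $L$, and a source of unlabeled points. When the coordinates are independent, all three can be obtained from the examples themselves.

**Corollary 14** *Let $D$ be an unknown product distribution, and suppose that the learner is given bounds $M(D)\le M$ and $V(D)\le V$, and a bound $\nu<1/2$ on the noise rate. Then linear threshold functions are 1-RFA learnable in time polynomial in $d$, $M^2V$, $\epsilon^{-1}$, $(1-2\nu)^{-1}$ and $\log\delta^{-1}$.*

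**Proof:** For a product distribution, $L$ is spanned by the axes of the non-constant coordinates. Each of these coordinates has a density, since $M(D)$ is finite. So two observations of each coordinate identify $L$ with probability 1. If $L=\{0\}$, a majority vote over the labels suffices.

Otherwise take the median of $O(\log(d/\delta))$ observations of each coordinate. By the inequalities of Chebyshev and Hoeffding, with probability $1-\delta/2$ all the medians are within $2\sqrt V$ of the means. Subtracting them and dividing by $\sqrt{5V}$ achieves (6) with $\kappa=5M^2V$.

To generate an unlabeled point, take one value of each coordinate from separate fresh examples and discard the labels. By independence the resulting vector has distribution $D$. The analysis of section 3.2 now applies. □

## 5 Conclusion and Open Problems

Under the conditions of [9], the worst-case sample complexity of 1-RFA learning of linear thresholds is now known up to a constant factor, in the range covered by theorem 6. It is attained in polynomial time. Mixing distributions on different subspaces preserves polynomial sample complexity, but each further component can multiply the degree by four.

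Several questions remain. Theorem 6 needs three dimensions, and we have not determined the rate for $d=2$. For mixtures, the exponent is exact as a function of $k$, but as a function of $d$ alone we know only that it is $2^{\Theta(d)}$. Our algorithm for mixtures enumerates hypotheses, and its constants depend on $D$. It would be interesting to reach the exponent $4^k$ by convex optimization. Finally, corollary 14 leaves open what happens for unknown product distributions with no bounds on variance or density.

## References

[1] S. Ben-David and E. Dichterman (1998). Learning with restricted focus of attention. *J. Computer and System Sciences* **56**(3), 277–298.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth (1989). Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* **36**, 929–965.

[3] S. Bubeck, N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* **59**(11), 7711–7717.

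[4] C.K. Chow (1961). On the characterization of threshold functions. *Proc. Symp. on Switching Circuit Theory and Logical Design*, 34–38.

[5] A. De, I. Diakonikolas, V. Feldman and R.A. Servedio (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* **61**(2). arXiv:1206.0985.

[6] I. Diakonikolas and D.M. Kane (2019). Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). *Proc. 51st STOC*. arXiv:1811.03491.

[7] I. Diakonikolas, D.M. Kane and A. Stewart (2018). Learning geometric concepts with nasty noise. *Proc. 50th STOC*.

[8] P.W. Goldberg (1999). Learning fixed-dimension linear thresholds from fragmented data. *Proc. 12th COLT*, 88–99.

[9] P.W. Goldberg (2001). Learning fixed-dimension linear thresholds from fragmented data. Full version of [8], dated January 3, 2001.

[10] P.W. Goldberg (2006). A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Mathematics* **20**(2), 328–343.

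[11] S.B. Hopkins (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics* **48**(2). arXiv:1809.07425.

[12] Y. Kou, Y. Wang and R. Meka (2026). Learning with erasures. arXiv:2612.39885.

[13] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization* **19**(4), 1574–1609.

[14] R. O'Donnell and R.A. Servedio (2011). The Chow parameters problem. *SIAM J. Computing* **40**(1), 165–199.

[15] G. Patrini, F. Nielsen, R. Nock and M. Carioni (2016). Loss factorization, weakly supervised learning and label noise robustness. *Proc. 33rd ICML*.

[16] Y. Plan and R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory* **59**(1), 482–494.

[17] G. Puccetti, P. Rigo, B. Wang and R. Wang (2017). Centers of probability measures without the mean. arXiv:1704.02660.

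[18] J.F. Sturm (2000). Error bounds for linear matrix inequalities. *SIAM J. Optimization* **10**(4), 1228–1248.
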